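# Star algorithm for minimax regret under distribution shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimax regret asks for one predictor whose excess risk is small on every distribution in a given family. For the square loss, the rate $1/n$ is known for convex classes, and only $n^{-1/2}$ for general ones. We determine the optimal rate without convexity. For $M$ functions and a large family of distributions with bounded density ratios, it is $(\log M/n)^{2/3}$. A star-type ensemble with about $(n/\log M)^{1/3}$ members attains this rate, and that many members are necessary. For a small number $k$ of distributions the rate is $k\log M/n$, with the factor $2-1/k$ in front of the best regret in the class. Any smaller factor forces the rate $n^{-1/2}$. For classes of bracketing entropy $\varepsilon^{-p}$, $p<2$, the optimal rate is $n^{-4/(6+p)}$.

## 1 Introduction

A predictor is often trained on one population and used on several others. Its largest risk over these populations mostly reflects which of them is noisiest. Agarwal and Zhang [AZ22] therefore proposed to control the largest *regret*, the excess risk over the best function in the class for each population separately. They proved a rate of order $n^{-1/2}$ in general, and of order $1/n$ for the square loss and a convex class. They point out that convexity is crucial to the second result, and that the available substitute adds an approximation error to the bound. This leaves the rate undetermined for misspecified non-convex classes, such as finite dictionaries and neural networks.

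For one distribution, convexity is not needed. Audibert's star algorithm [Aud07] mixes two functions, and the curvature of the loss between them pays for the noise in comparing them. Zinchenko and Lishudi [ZL22] extended this to the $Star_d$ procedure, which freezes $d$ models, adds a new one and joins them by convex weights. With one distribution, a single frozen model already gives the optimal rate.

We show that under distribution shift many frozen models are necessary. Two functions that differ on one population may coincide on another, where mixing them gains nothing. An ensemble must be spread out on all populations at once, but each new member dilutes the others. In short, our procedure scores every function by the regret that the data can certify. It then repeatedly freezes the current ensemble and adds a low-scoring function that leaves the range of the frozen predictions. Balancing spread against dilution gives the exponent $2/3$.

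The *main results* are the following.

- We prove an oracle inequality with remainder of order $(\log M/n)^{2/3}$ for non-convex classes and arbitrary families of bounded shifts.
- For $k$ distributions we obtain the remainder $k\log M/n$ and the leading factor $2-1/k$. The case $k=1$ recovers Audibert's bound.
- We prove matching lower bounds for the remainder, the leading factor and the size of the ensemble. The first two hold for all estimators.
- We find the optimal rate under polynomial entropy, and the optimal sample complexity when distributions can be sampled on demand.

Section 2 reviews earlier work. Section 3 defines the estimators and states the theorems. Section 4 describes their computation, and Section 5 discusses the results and their limits. All proofs are in Appendix A.

## 2 Related work

### 2.1 Learning from several distributions

*Minimax regret.* We use the model of [AZ22], the closest earlier work. Let $B$ bound the density ratios, let $L$ be the logarithmic size of the class and the family, and let $\mathrm{Reg}^*$ be the best worst-case regret in the class. Their general bound is $\mathrm{Reg}^*+O(\sqrt{BL/n}+BL/n)$. For the square loss and convex classes, their Theorem 4 gives $\mathrm{Reg}^*+O(\sqrt{\mathrm{Reg}^*BL/n}+BL/n)$. Stochastic algorithms for convex problems are studied in [Zha+24]. We know of no earlier rate faster than $n^{-1/2}$ for misspecified non-convex classes in this model.

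*Collaborative and multi-group learning.* The works [Blu+17, HJZ22] minimize the largest risk rather than the largest regret. For that objective, sampling on demand makes the costs of the $k$ distributions and of the class add rather than multiply. Multi-group learning [RY21, TH22] controls the regret on subsets of the covariate space. There all groups share one conditional law of the label, while we allow that law to shift.

### 2.2 Star algorithm

For one distribution, the optimal rate of aggregation is $\log M/n$ [Tsy03, Aud07]. Estimators that select a member of the class cannot beat $\sqrt{\log M/n}$ [JRT08]. The analysis of the star algorithm by a geometric inequality, whose negative quadratic term offsets the noise, is due to [LRS15]. The paper [ZL22] extends it to several frozen models and approximate minimizers, and we follow that plan.

Several other ingredients have precedents. The gain from averaging is the ambiguity decomposition [KV95]. Localizing around an empirical minimizer and then mixing two near-minimizers appears in [LM09, GL11, PZ21]. Greedy ensemble selection is used in [Car+04]. Optimal leading factors larger than one occur in density estimation [BKM19], including a factor for mixtures that depends on the number of candidates [Aam+25].

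## 3 Theoretical results

We observe $n$ independent copies of $Z=(X,Y,U)\sim P$, where $Y\in[-1,1]$. The optional attribute $U$, such as the index of a data source, is unavailable at prediction time. We are given a countable class $\mathcal F$ of functions with values in $[-1,1]$. We are also given a countable family $\mathcal W$ of weights $w(Z)\in[0,B]$ with $Pw=1$. Each weight defines a test distribution $w\,dP$.

With $\ell_h=(h(X)-Y)^2$, put
$$R_w(h)=P[w\ell_h],\qquad \mathrm{Reg}(h)=\sup_{w\in\mathcal W}\Big(R_w(h)-\inf_{f\in\mathcal F}R_w(f)\Big),\qquad \mathrm{Reg}^*=\inf_{f\in\mathcal F}\mathrm{Reg}(f).$$
Let $P_n$ be the empirical measure. We write $\widehat R_w(h)=P_n[w\ell_h]$, $\|h\|_w^2=P[wh^2]$ and $\|h\|_{w,n}^2=P_n[wh^2]$. The letters $c,C$ denote positive absolute constants unless stated otherwise.

**Definition 3.1 (Regular sample).** Let $\zeta\ge\eta^2>0$. The sample is $(\eta,\zeta)$-regular if for all $f,g\in\mathcal F$ and $w\in\mathcal W$,
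$$\big|(P-P_n)[w(\ell_f-\ell_g)]\big|\ \vee\ \big|(P-P_n)[w(f-g)^2]\big|\ \le\ \eta\|f-g\|_w+\zeta .$$

When $|\mathcal F|=M$ and $|\mathcal W|=k$, we always take
$$L=\log(2kM^2/\delta),\qquad \eta=6\sqrt{BL/n},\qquad \zeta=\eta^2 .\tag{1}$$
The sample is then regular with probability at least $1-\delta$ (Lemma A.4).

Both of our estimators use the *score*
$$s(f)=\sup_{w\in\mathcal W,\ g\in\mathcal F}\Big(\widehat R_w(f)-\widehat R_w(g)-\eta\|f-g\|_{w,n}\Big)\ \ge 0 .$$
It is a lower confidence bound on $\mathrm{Reg}(f)$. A $\Delta$-minimizer of a functional is a member of $\mathcal F$ whose value is within $\Delta$ of the infimum.

*The greedy star estimator.* Fix $T\ge1$ and put $\lambda=\eta\sqrt{BT}$. Let $g_0$ be a $\Delta$-minimizer of $s$. Given $g_0,\dots,g_t$, define
$$I_t(x)=\Big[\min_{u\le t}g_u(x),\ \max_{u\le t}g_u(x)\Big],\qquad D_t(f)=P_n\,\mathrm{dist}\big(f(X),I_t(X)\big).$$
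Let $g_{t+1}$ be a $\Delta$-minimizer of $s(f)-\lambda D_t(f)$. The estimator is $\widehat f=\frac1{T+1}\sum_{t=0}^Tg_t$.

**Theorem 3.2.** On an $(\eta,\zeta)$-regular sample,
$$\mathrm{Reg}(\widehat f)\le 2\,\mathrm{Reg}^*+4\eta\sqrt{B/T}+4(T+1)\eta^2+7\zeta+2\Delta .$$
In particular, under (1), with $n\ge L$ and $T=\lceil(n/L)^{1/3}\rceil$, with probability at least $1-\delta$,
$$\mathrm{Reg}(\widehat f)\le 2\,\mathrm{Reg}^*+CB\,(L/n)^{2/3}+2\Delta .$$

For a small family we can do better. Let $\mathcal F$ be finite and $\mathcal W=\{w_1,\dots,w_k\}$, and write the index $i$ for $w_i$.

*The paired star estimator.* Put $\gamma=1-1/k$, $\alpha=36\eta^2$ and $J_i(f)=\widehat R_i(f)+\gamma s(f)$. Let $a_i$ minimize $J_i$ over $\mathcal F$. Let $b_i$ maximize $\|f-a_i\|_{i,n}$ over
$$V_i=\{f\in\mathcal F:\ J_i(f)\le J_i(a_i)+\eta\|f-a_i\|_{i,n}\}.$$
Put $s_i=(s(a_i)+s(b_i))/2$, and let $\theta$ minimize
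$$\sum_{i=1}^k\Big(s_i\big(\theta_i^2/2+\gamma\theta_i\big)-\alpha\log\theta_i\Big)\tag{2}$$
over positive vectors with sum one. The estimator is $\widetilde f=\sum_i\theta_i(a_i+b_i)/2$.

**Theorem 3.3.** On an $(\eta,\zeta)$-regular sample,
$$\mathrm{Reg}(\widetilde f)\le\Big(2-\frac1k\Big)\mathrm{Reg}^*+108k\eta^2+11\zeta .$$
Under (1), the remainder is at most $CkBL/n$.

Neither estimator needs to know $\mathrm{Reg}^*$. To combine the bounds, define
$$\psi(L)=\min\Big\{\frac{kBL}{n},\ \ B\Big(\frac Ln\Big)^{2/3},\ \ \sqrt{\frac{BL}{n}},\ \ 1\Big\}.$$

**Corollary 3.4.** If $|\mathcal F|=M$ and $|\mathcal W|=k$, some estimator has regret at most $2\,\mathrm{Reg}^*+C\psi(L)$ with probability at least $1-\delta$.

Every term of $\psi$ is necessary, even when one function in the class is optimal for all the distributions. In the lower bounds, estimators may be randomized and may output any real-valued function.

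**Theorem 3.5.** Let $k\ge33$, $B\ge2$, $M\ge k^2$ and $n\ge\log M$. There are $\mathcal F$ and $\mathcal W$ with $|\mathcal F|\le M$, $|\mathcal W|\le k$ and weights bounded by $B$ such that the following holds. For every estimator $h$ there is a distribution $P$ with $\mathrm{Reg}^*=0$ and
$$\mathbb P\big(\mathrm{Reg}(h)\ge c\,\psi(\log M)\big)\ge1/4 .$$
Suppose also that $B\le T\le\min\{(k-1)/3,\ n/\log M\}$. For estimators that output a linear combination of at most $T$ members of $\mathcal F$, the same statement holds with $B\sqrt{\log M/(nT)}$ in place of $\psi(\log M)$.

For $M\ge k^2$ and fixed $\delta$ we have $L\asymp\log M$, so Corollary 3.4 is optimal up to a constant. The second part matches the term $\eta\sqrt{B/T}$ in Theorem 3.2. For constant $B$, order $(n/\log M)^{1/3}$ members are therefore needed to reach the exponent $2/3$. For fixed $k$, order $k$ members are needed to beat $n^{-1/2}$.

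The leading factors are optimal too.

**Theorem 3.6.** Let $k\ge2$, $n\ge4$ and $0\le K<2-1/k$. There are $\mathcal F$ and $\mathcal W$ with $|\mathcal F|=2k$, $|\mathcal W|=k$ and $B=2$ such that the following holds. For every estimator $h$ there is a distribution $P$ under which, with probability at least $1/(2k)$,
$$\mathrm{Reg}(h)\ge K\,\mathrm{Reg}^*+\frac{2-1/k-K}{4k^2\sqrt n}-\frac{3}{16k^2n}.$$

Thus $2-1/k$ is the smallest factor that allows a remainder $o(n^{-1/2})$ at every confidence level. No factor below $2$ allows this for all $k$.

We next turn to infinite classes. Replacing $\mathcal F$ and $\mathcal W$ by subsets that are $1/n$-nets in the supremum norm changes all regrets by $O(1/n)$. The bounds above therefore apply, for example, to sparse ReLU networks clipped to $[-1,1]$, with $\log M$ given by the covering bound of [Sch20, Lemma 5]. For larger classes the exponent changes. Let $N_{[\,]}$ denote the bracketing number.

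**Theorem 3.7.** Let $0<p<2$, and suppose that $\log N_{[\,]}(\varepsilon,\mathcal F,L_2(P))\le A\varepsilon^{-p}$ for $0<\varepsilon\le1$. Let $|\mathcal W|=k$ and $\log(k/\delta)\le n^{p/(6+p)}$. The greedy star estimator with $T=\lceil n^{2/(6+p)}\rceil$ and $\eta=C_1n^{-3/(6+p)}$ satisfies, with probability at least $1-\delta$,
$$\mathrm{Reg}(\widehat f)\le2\,\mathrm{Reg}^*+C_2\,n^{-4/(6+p)}+2\Delta .$$
Here $C_1,C_2$ depend only on $A,B,p$.

Conversely, there are $A_p,c_p>0$ such that the following holds for all large $n$. Every estimator has regret at least $c_pn^{-4/(6+p)}$, with probability at least $1/4$, on some such problem with $A=A_p$, $B=2$, $k\le n$ and $\mathrm{Reg}^*=0$.

This rate lies strictly between $n^{-1/2}$ and the usual rate $n^{-2/(2+p)}$ for one distribution [RST17].

Finally, suppose that the learner has $k$ separate distributions and adaptively chooses which one to sample next.

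**Theorem 3.8.** Let $k\ge33$, $M\ge k^2$ and $0<\varepsilon\le c$. Over classes of size at most $M$, the worst-case total number of samples needed to achieve regret at most $2\,\mathrm{Reg}^*+\varepsilon$ with probability $7/8$ is of order
$$k\log M\cdot\min\{k/\varepsilon,\ 1/\varepsilon^2\}.$$
The lower bound holds with $\mathrm{Reg}^*=0$, and the upper bound uses no adaptivity.

## 4 Realization

For a finite class, the greedy estimator can be computed exactly as follows.

> **Algorithm 1: greedy star**
>
> 1. Compute all scores $s(f)$ and let $g_0$ minimize them.
> 2. For $t=0,\dots,T-1$, store the intervals $I_t(X_1),\dots,I_t(X_n)$ and let $g_{t+1}$ minimize $s-\lambda D_t$.
> 3. Return the average of $g_0,\dots,g_T$.

The scores take $O(kM^2n)$ operations, and each later step takes $O(Mn)$. The labels and the weights enter only through the scores. The paired estimator uses the same scores and solves the $k$-dimensional convex problem (2). Our results are theoretical, and we report no experiments.

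## 5 Discussion and limitations

We count samples, not computation. For a neural network class, the score is itself an optimization problem. Theorem 3.2 tolerates approximate minimization in the outer steps, but we do not reduce these steps to ordinary least squares. The lower bounds use weights that depend on the label, so they do not apply to pure covariate shift. The match in Theorem 3.5 assumes $M\ge k^2$, and we have not optimized the numerical constants.

*The star algorithm as a source of curvature*

A convex class supplies curvature in every direction at no cost. An ensemble of $T$ members supplies curvature of order $1/T$ within the range of its predictions. Bounded density ratios let one measurement under $P$ control the part outside this range for all test distributions at once. The two errors are of order $TL/n$ and $\sqrt{L/(nT)}$, and the lower bound shows that their balance cannot be improved.

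*The leading factor as the price of an unknown benchmark*

The best function for one distribution may be far from every good compromise. Its risk is then known only up to $n^{-1/2}$, and mixing it in harms the other distributions. The learner cannot tell which distribution has the most demanding benchmark and must hedge among all $k$. This is the source of the factor $2-1/k$.

## A Proofs

We begin with two deterministic inequalities, one for each estimator.

**Lemma A.1 (Geometric inequality for the greedy estimator).** Let $\bar s=\frac1{T+1}\sum_{t=0}^Ts(g_t)$. For every $f\in\mathcal F$,
$$\bar s+\lambda D_T(f)\le s(f)+2\lambda/T+2\Delta .$$

*Proof.* The intervals grow with $t$, so $D_T(f)\le D_t(f)$. For $t<T$, the choice of $g_{t+1}$ gives
$$s(g_{t+1})-\lambda D_t(g_{t+1})\le s(f)-\lambda D_T(f)+\Delta .$$
Adding $g_{t+1}$ increases the length of $I_t(x)$ by exactly $\mathrm{dist}(g_{t+1}(x),I_t(x))$. The final length is at most $2$, so $\sum_{t<T}D_t(g_{t+1})\le2$. Average the display over $t<T$. Since $s(g_0)\le s(g_t)+\Delta$ for all $t$, we also have $\bar s\le\frac1T\sum_{t=1}^Ts(g_t)+\Delta$, and the claim follows. ∎

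**Lemma A.2 (Geometric inequality for the paired estimator).** Let $r_i=\|b_i-a_i\|_{i,n}$. For every $i$ and every $f\in\mathcal F$,
$$J_i(a_i)+\eta\|f-a_i\|_{i,n}\le J_i(f)+\eta r_i,\tag{3}$$
$$\sum_{j\ne i}\theta_js_j-\gamma s_i+\frac\alpha{\theta_i}\le3k\alpha .\tag{4}$$

*Proof.* If $f\in V_i$, then $\|f-a_i\|_{i,n}\le r_i$ and $J_i(a_i)\le J_i(f)$. If $f\notin V_i$, then (3) follows from the definition of $V_i$.

For $k=1$, the left side of (4) equals $\alpha$. Let $k\ge2$, so that $\gamma\ge1/2$. The function (2) is strictly convex and tends to infinity at the boundary of the simplex. Hence its minimizer exists, and for some $\nu\in\mathbb R$,
$$s_j(\theta_j+\gamma)-\alpha/\theta_j=\nu\qquad\text{for all }j .$$
The left side of (4) therefore equals
$$\sum_j\theta_js_j-\nu=-\nu\Big(1-\sum_j\frac{\theta_j}{\theta_j+\gamma}\Big)+\alpha\sum_j\frac1{\theta_j+\gamma}.$$
By concavity, $\sum_j\theta_j/(\theta_j+\gamma)\le1/(1/k+\gamma)=1$, so the bracket lies in $[0,1]$. Some $\theta_j$ is at least $1/k$, so $-\nu\le\alpha/\theta_j\le k\alpha$. The last sum is at most $2k$. ∎

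The next lemma transfers empirical comparisons to the population.

**Lemma A.3.** On an $(\eta,\zeta)$-regular sample, the following hold for all $f,g\in\mathcal F$ and $w\in\mathcal W$.

(a) $\|f-g\|_{w,n}^2\le2\|f-g\|_w^2+2\zeta$, and
$$\big|R_w(f)-R_w(g)-\widehat R_w(f)+\widehat R_w(g)\big|\le\eta\|f-g\|_{w,n}+3\zeta .$$

(b) $s(f)\le\mathrm{Reg}(f)+3\zeta$, and
$$R_w(g)-R_w(f)\le s(g)+2\eta\|g-f\|_{w,n}+3\zeta .$$

(c) If $G,G'$ are independent draws from a finitely supported distribution on $\mathcal F$, then
$$R_w(\mathbb EG)\le\mathbb ER_w(G)-\tfrac14\mathbb E\|G-G'\|_{w,n}^2+\zeta/2 .$$

*Proof.* Put $u=\|f-g\|_w$ and $v=\|f-g\|_{w,n}$, so that $|u^2-v^2|\le\eta u+\zeta$. One direction gives $v^2\le2u^2+\eta^2/4+\zeta\le2u^2+2\zeta$. The other gives $(u-\eta/2)^2\le v^2+\zeta+\eta^2/4$, so $u\le v+\eta+\sqrt\zeta$. Hence $\eta u+\zeta\le\eta v+3\zeta$, which proves (a).

Both parts of (b) follow from (a) and the definition of $s$. For (c), apply (a) to the identity $R_w(\mathbb EG)=\mathbb ER_w(G)-\frac12\mathbb E\|G-G'\|_w^2$. ∎

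**Lemma A.4.** Under (1), the sample is $(\eta,\eta^2)$-regular with probability at least $1-\delta$.

*Proof.* We use Bernstein's inequality. If $|\xi-P\xi|\le b$ and $P\xi^2\le v$, then $(P_n-P)\xi\le\sqrt{2vL/n}+bL/(3n)$ with probability at least $1-e^{-L}$.

We have $|\ell_f-\ell_g|\le\min\{4,4|f-g|\}$. So both $\xi=w(\ell_f-\ell_g)$ and $\xi=\pm w(f-g)^2$ satisfy the assumptions with $b=8B$ and $v=16B\|f-g\|_w^2$. The resulting bound is at most $\eta\|f-g\|_w+\eta^2$. There are at most $2kM^2$ such variables, and a union bound finishes the proof. ∎

We can now prove the upper bounds.

**Proof of Theorem 3.2.** Fix $f\in\mathcal F$ and $w\in\mathcal W$. Let $\rho(x)$ be the length of $I_T(x)$ and let $e(x)=\mathrm{dist}(f(x),I_T(x))\le2$. Pointwise, $|g_t-f|\le\rho+e$. Also $\|e\|_{w,n}^2\le2BD_T(f)$. Therefore
$$\|g_t-f\|_{w,n}\le\|\rho\|_{w,n}+\sqrt{2BD_T(f)} .$$

Let $G,G'$ be independent and uniform on the list $g_0,\dots,g_T$. Both endpoints of $I_T(x)$ occur among the values $g_t(x)$, so $\mathrm{Var}\,G(x)\ge\rho(x)^2/(2(T+1))$. Consequently
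$$\mathbb E\|G-G'\|_{w,n}^2\ge\|\rho\|_{w,n}^2/(T+1).$$
Lemma A.3(b) and (c) now give
$$R_w(\widehat f)-R_w(f)\le\bar s+2\eta\sqrt{2BD_T(f)}+\Big(2\eta\|\rho\|_{w,n}-\frac{\|\rho\|_{w,n}^2}{4(T+1)}\Big)+\frac72\zeta .$$
The bracket is at most $4(T+1)\eta^2$. Moreover, $2\eta\sqrt{2BD_T(f)}\le\lambda D_T(f)+2B\eta^2/\lambda$. By Lemma A.1 and $\lambda=\eta\sqrt{BT}$,
$$R_w(\widehat f)-R_w(f)\le s(f)+4\eta\sqrt{B/T}+4(T+1)\eta^2+\tfrac72\zeta+2\Delta .$$
Use $s(f)\le\mathrm{Reg}(f)+3\zeta$ and add $R_w(f)-\inf_{\mathcal F}R_w\le\mathrm{Reg}(f)$. Taking the supremum over $w$ and the infimum over $f$ proves the first claim. The second follows from Lemma A.4 by substitution. ∎

**Proof of Theorem 3.3.** Fix $i$ and $f\in\mathcal F$. Lemma A.3(a), together with (3) and $b_i\in V_i$, gives
$$R_i(a_i)-R_i(f)\le\gamma\big(s(f)-s(a_i)\big)+\eta r_i+3\zeta,$$
$$R_i(b_i)-R_i(a_i)\le\gamma\big(s(a_i)-s(b_i)\big)+2\eta r_i+3\zeta .$$
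Let $H$ be uniform on the pair $(a_i,b_i)$. Adding half of the second line to the first,
$$\mathbb ER_i(H)-R_i(f)\le\gamma s(f)-\gamma s_i+2\eta r_i+\tfrac92\zeta .\tag{5}$$

Draw $G$ by choosing $j$ with probability $\theta_j$ and then a uniform member of $(a_j,b_j)$. Let $G'$ be a copy of $G$, with $G,G',H$ independent, and put $\Lambda^2=\mathbb E\|G-H\|_{i,n}^2$. Given $j=i$, the functions $G$ and $H$ have the same law. Applying Lemma A.3(b) when $j\neq i$ gives
$$\mathbb ER_i(G)-\mathbb ER_i(H)\le\sum_{j\ne i}\theta_js_j+2\eta\Lambda+3\zeta .\tag{6}$$
The index of $G'$ equals $i$ with probability $\theta_i$, so $\mathbb E\|G-G'\|_{i,n}^2\ge\theta_i\Lambda^2$. Every function $g$ satisfies $\|g-a_i\|_{i,n}^2+\|g-b_i\|_{i,n}^2\ge r_i^2/2$, so $r_i\le2\Lambda$. Combining (5), (6) and Lemma A.3(c),
$$R_i(\widetilde f)-R_i(f)\le\gamma s(f)+\sum_{j\ne i}\theta_js_j-\gamma s_i+\Big(6\eta\Lambda-\frac{\theta_i\Lambda^2}4\Big)+8\zeta .$$
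The bracket is at most $36\eta^2/\theta_i=\alpha/\theta_i$. By (4) and Lemma A.3(b), the right side is at most $\gamma\,\mathrm{Reg}(f)+108k\eta^2+11\zeta$. Add $R_i(f)-\inf_{\mathcal F}R_i\le\mathrm{Reg}(f)$ to conclude. ∎

**Proof of Corollary 3.4.** Choose the estimator according to the smallest term of $\psi(L)$. Every member of $\mathcal F$ has regret at most $4$, which covers the last term. Theorems 3.2 and 3.3 cover the first two.

For the third, output a minimizer $g_0$ of $s$. By Lemma A.3(a), $\|g_0-f\|_{w,n}^2\le8+2\zeta$ for all $f$ and $w$. Part (b) then gives $\mathrm{Reg}(g_0)\le\mathrm{Reg}^*+C(\eta+\eta^2)$. Here $\eta\le6$, because $\sqrt{BL/n}\le1$ in this case. ∎

The lower bounds on the remainder all come from one construction. It has $m$ regions. One of them hides a useful function, and an extra test distribution prevents the learner from hedging on many regions.

**Lemma A.5 (A hard family).** Let $m\ge32$ and $N\ge16$ be integers, and let $B\ge2$. Put
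$$q=\frac1{4\max\{m,B\}},\qquad\beta=\min\Big\{\sqrt{\frac{\log N}{60nq}},\ \frac1{16}\Big\},$$
and let $4\beta\le r\le1/4$. There are $mN$ functions, $m+1$ weights bounded by $B$, and a family of distributions with $\mathrm{Reg}^*=0$, with the following property. Suppose that either

(i) $r\le m\beta/8$, or

(ii) the estimator always outputs a linear combination of at most $m/3$ members of the class.

Then, under some distribution in the family, the estimator's regret exceeds $\epsilon=Bqr\beta/8$ with probability at least $1/4$. If $B=m$, this remains true when the $n$ samples are drawn on demand from the $m+1$ test distributions.

*Proof.*

*Construction.* The covariates are a point $x_\circ$ and the pairs $(j,\xi)\in[m]\times\{\pm1\}^N$. For $j\in[m]$ and $a\in[N]$, let
$$f_{j,a}(j',\xi)=r\,\mathbf 1\{j'=j\}\,(1+\xi_a)/2,\qquad f_{j,a}(x_\circ)=0 .$$
The distribution $P_{J,a}$ has the following parts, and $\xi$ is always uniform.

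- For each $j\in[m]$, part $j$ has mass $q$. On it, $X=(j,\xi)$ and $Y\in\{\pm1/2\}$ has conditional mean $r/2+\beta\xi_a\mathbf 1\{j=J\}$.
- Part $0$ has mass $1/4$. On it, $X=(j,\xi)$ with $j$ uniform, and $Y=-1$.
- The remaining mass, which is at least $1/2$, is on $(x_\circ,0)$.

Let $P_\varnothing$ be the same distribution without the term containing $\beta$. For $j\ge1$, the weight $w_j$ equals $B$ on part $j$. The weight $w_0$ equals $2$ on part $0$. Each weight vanishes on the other parts, and its value at $(x_\circ,0)$ is chosen to make its mean one. That value is at most $2$. The weights are functions of $(X,Y)$ and do not depend on $(J,a)$.

*Regrets.* Under $P_{J,a}$, all members of the class have equal risk for each $w_j$ with $j\ne J$, including $j=0$. For $w_J$, the function $f_{J,a}$ beats all others by $Bqr\beta$. Hence $\mathrm{Reg}^*=0$.

For any predictor $h$, put $\bar h_j=\mathbb E_\xi h(j,\xi)$. The point $x_\circ$ contributes a nonnegative amount to each regret. With $h$ evaluated on the relevant region, its regrets are therefore at least
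$$\begin{aligned}
w_j,\ j\notin\{0,J\}:&\quad Bq\,\mathbb E_\xi[h^2-rh]\ \ge\ -Bq\,r\bar h_j,\\
w_J:&\quad Bq\big(\mathbb E_\xi[h^2-rh-2\beta\xi_ah]+r\beta\big)\ \ge\ Bq\,r\big(3\beta/4-\bar h_J\big),\\
w_0:&\quad\frac1{2m}\Big(\sum_j\mathbb E_\xi[h(j,\xi)^2+2h(j,\xi)]-\frac{r^2}2-r\Big)\ \ge\ \frac1m\sum_j\bar h_j-\frac{9r}{16m}.
\end{aligned}$$
The second line uses $h^2-2\beta\xi_ah\ge-\beta^2\ge-r\beta/4$.

*A good predictor gives a short list containing $J$.* Let $S(h)=\{j:\bar h_j\ge5\beta/8\}$, and suppose that $\mathrm{Reg}(h)\le\epsilon$. The first two lines show that $J\in S(h)$ and that $\bar h_j\ge-\beta/8$ for all $j$.

In case (i), the third line and $\epsilon\le\beta/128$ give $\frac1m\sum_j\bar h_j\le\beta/8$. Thus
$$\frac{3\beta}4\cdot\frac{|S(h)|}m-\frac\beta8\le\frac\beta8,$$
so $|S(h)|\le m/3$. In case (ii), $h$ is nonzero on at most $m/3$ regions, and the same bound holds.

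Define $S'(h)=S(h)$ if $|S(h)|\le m/3$, and $S'(h)=\emptyset$ otherwise. This list depends only on $h$, and $\mathrm{Reg}(h)\le\epsilon$ implies $J\in S'(h)$.

*The region $J$ is hidden.* Fix $J$ and let $\phi_a=dP_{J,a}/dP_\varnothing$. Orthogonality of the coordinates of $\xi$ gives
$$P_\varnothing[\phi_a\phi_b]=1+\kappa\mathbf 1\{a=b\},\qquad\kappa=\frac{4q\beta^2}{1-r^2}\le5q\beta^2 .$$
Since $n\kappa\le\frac12\log N$, the mixture $\bar P_J=\frac1N\sum_aP_{J,a}^{\otimes n}$ satisfies
$$\chi^2\big(\bar P_J\,\|\,P_\varnothing^{\otimes n}\big)=\frac{(1+\kappa)^n-1}N\le N^{-1/2}.$$
The total variation distance is thus at most $\frac12N^{-1/4}\le1/4$. Under $P_\varnothing$, the probability of $J\notin S'(h)$, averaged over $J$, is at least $2/3$. Under $\bar P_J$ this average is at least $2/3-1/4>1/4$. Some pair $(J,a)$ therefore has the required property.

*Sampling on demand.* Let $B=m$, so that $q=1/(4m)$. Draw an infinite sample from each test distribution in advance. Only the law of source $J$ differs between $P_{J,a}$ and $P_\varnothing$.

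Put $n_0=\lfloor6n/m\rfloor$. Let $E_J$ be the event that the learner uses at most $n_0$ samples from source $J$ and that $J\notin S'(h)$. This event is determined by the first $n_0$ samples of source $J$, the other sources and the learner's randomness. Under $P_\varnothing$, Markov's inequality shows that its probability, averaged over $J$, is at least $1-1/6-1/3=1/2$.

For one sample from source $J$, the quantity $\kappa$ is replaced by $B\kappa\le5\beta^2/4$, and $n_0\cdot5\beta^2/4\le\frac12\log N$. The same total variation bound applies. So the average probability of $E_J$ under the mixtures is at least $1/4$. ∎

**Proof of Theorem 3.5.** Put $\tau=\sqrt{\log M/n}\le1$. For any $32\le m\le k-1$, take $N=\lfloor M/m\rfloor$. Then $N\ge M/k\ge\sqrt M$, so $N\ge16$ and $\log N\asymp\log M$. With $m'=\max\{m,B\}$, we have $\beta\asymp\min\{\sqrt{m'}\,\tau,1\}$.

Take $r=\min\{1/4,m\beta/8\}$, which is at least $4\beta$. Case (i) of Lemma A.5 applies with
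$$\epsilon\asymp\frac B{m'}\min\{\beta,m\beta^2\}\asymp\min\Big\{mB\tau^2,\ \frac{B\tau}{\sqrt{m'}},\ \frac B{m'}\Big\}.\tag{7}$$
Choose $m=\min\{k-1,\max\{32,\lceil\tau^{-2/3}\rceil\}\}$. Then $m\gtrsim\min\{k,\tau^{-2/3}\}$ and $m'\le\max\{B,32\tau^{-2/3}\}$. Up to constants, the three terms in (7) are at least
$$\min\{kB\tau^2,B\tau^{4/3}\},\qquad\min\{\sqrt B\,\tau,B\tau^{4/3}\},\qquad\min\{1,B\tau^{2/3}\},$$
respectively. Each of these is at least $\psi(\log M)$.

For the second claim, take $m=\max\{32,3T\}$ and $r=1/4$. Then $B\le m\le k-1$, $m\asymp T$ and $\beta\asymp\sqrt T\,\tau$. Case (ii) gives $\epsilon\asymp B\tau/\sqrt T$. ∎

**Proof of Theorem 3.6.** Put $\gamma=1-1/k$ and $t=1/(4\sqrt n)\le1/8$. Also put $b=t/(2(\gamma-2t))$, so that $b\le2t$. The covariates are $x_\circ,x_1,\dots,x_k$. The class consists of
$$f_j=t\,\mathbf 1\{x=x_j\},\qquad f_j'=(\gamma-t)\,\mathbf 1\{x=x_j\},\qquad j\in[k].$$

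Fix distinct numbers $y_1,\dots,y_k\in[3/4,1]$. The distribution $P_\varnothing$ puts mass $1/2$ on $(x_\circ,0)$ and mass $1/(2k)$ on each of $k$ parts. On part $i$, the covariate is uniform on $x_1,\dots,x_k$, and $Y\in\{\pm y_i\}$ has mean $\frac12(\mathbf 1\{i=l\}-1/k)$ at $x_l$. The distribution $P_J$ is the same, except that the mean on part $J$ at $x_J$ is increased by $b$. The weight $w_i$ equals $2$ on part $i$, equals $2\gamma$ at $(x_\circ,0)$, and vanishes elsewhere.

For a predictor $h$, write $h_l=h(x_l)$ and
$$\varphi_i(h)=\sum_lh_l^2-h_i+\frac1k\sum_lh_l .$$
Under $P_J$, direct calculation gives
$$k^2\big(R_i(h)-R_i(0)\big)=\varphi_i(h)-2bh_J\mathbf 1\{i=J\}+k^2\gamma\,h(x_\circ)^2 .$$
We have $\varphi_i(f_i)=\varphi_i(f_i')=t^2-\gamma t<0$. For $j\ne i$, we have $\varphi_i(f_j)=\varphi_i(f_i)+t$ and $\varphi_i(f_j')>0$.

It follows that, under $P_J$, the function $f_J$ has regret $t/k^2$ for each $i\ne J$. For $i=J$ the best function is $f_J'$, and the regret of $f_J$ is $2b(\gamma-2t)/k^2=t/k^2$. Hence $\mathrm{Reg}^*\le t/k^2$.

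Write $\mathrm{Reg}_J$ for the regret under $P_J$. Comparing any $h$ with $f_J'$ for the weight $w_J$, and using $2b(\gamma-t)\ge t$, gives
$$k^2\,\mathrm{Reg}_J(h)\ge\varphi_J(h)-2bh_J+(1+\gamma)t-t^2 .$$
The average over $J$ of the first two terms is $\sum_l(h_l^2-2bh_l/k)\ge-b^2/k\ge-2t^2$. So every $h$ satisfies
$$k^2\,\mathrm{Reg}_J(h)\ge(1+\gamma)t-3t^2\tag{8}$$
for at least one $J$. For some fixed $J$, the estimator's output therefore satisfies (8) with probability at least $1/k$ under $P_\varnothing^{\otimes n}$.

The distributions $P_J$ and $P_\varnothing$ differ only on a cell of mass $1/(2k^2)$, and
$$\chi^2(P_J\|P_\varnothing)\le\frac1{2k^2}\cdot\frac{b^2}{9/16-1/4}\le\frac{7t^2}{k^2}.$$
Relative entropy is at most $\chi^2$ and adds over samples. By Pinsker's inequality, the total variation distance between the $n$-fold products is at most $2t\sqrt n/k=1/(2k)$. Thus (8) holds with probability at least $1/(2k)$ under $P_J^{\otimes n}$. Subtracting $K\,\mathrm{Reg}^*\le Kt/k^2$ proves the theorem. ∎

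**Proof of Theorem 3.7.** In this proof, constants may depend on $A,B,p$. We use two standard facts about a countable class $\mathcal G$ with $\|g\|_\infty\le b$ and $Pg^2<\sigma^2$ for all $g\in\mathcal G$. Put
$$Q=\sup_{g\in\mathcal G}|(P_n-P)g|,\qquad\mathcal J=\int_0^\sigma\sqrt{1+\log N_{[\,]}(\varepsilon,\mathcal G,L_2(P))}\,d\varepsilon .$$
First, $\mathbb EQ\lesssim\mathcal J/\sqrt n+b\mathcal J^2/(\sigma^2n)$ [VW96, Lemma 3.4.2]. Second, $Q\lesssim\mathbb EQ+\sigma\sqrt{x/n}+bx/n$ with probability at least $1-e^{-x}$ [Bou02].

*Upper bound.* Cover $\mathcal F$ by a minimal family of brackets of size $\varepsilon_0=n^{-1/(6+p)}$. Assign each $f$ to a bracket containing it, and let $\pi f\in\mathcal F$ be a fixed representative of that bracket. The logarithm of the number of representatives is $O(n^{p/(6+p)})$. By Lemma A.4, with probability at least $1-\delta/2$, Definition 3.1 holds for the representatives with $\eta=C_1n^{-3/(6+p)}$ and $\zeta=\eta^2$.

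For each $w$, let $\mathcal G_w$ consist of the functions
$$w(\ell_f-\ell_{\pi f})\qquad\text{and}\qquad w\big[(f-g)^2-(\pi f-\pi g)^2\big],\qquad f,g\in\mathcal F.$$
They are bounded by $4B$ and have $L_2(P)$ norm at most $8B\varepsilon_0$. Each is a pointwise Lipschitz function of at most four members of $\mathcal F$, so $\mathcal G_w$ has bracketing entropy $O(\varepsilon^{-p})$.

Apply the two facts with $\sigma=9B\varepsilon_0$ and $x=\log(2k/\delta)$, so that $\mathcal J\lesssim\varepsilon_0^{1-p/2}$. With probability at least $1-\delta/2$, simultaneously for all $w$,
$$\sup_{g\in\mathcal G_w}|(P_n-P)g|\lesssim n^{-4/(6+p)}.$$
Also $\|\pi f-\pi g\|_w\le\|f-g\|_w+2\sqrt B\varepsilon_0$ and $\eta\varepsilon_0\asymp n^{-4/(6+p)}$. So the sample is $(\eta,\zeta)$-regular for the whole class, with $\zeta\asymp n^{-4/(6+p)}$. Both $\eta/\sqrt T$ and $T\eta^2$ have this order, and Theorem 3.2 gives the bound.

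*Lower bound.* Apply Lemma A.5(i) with
$$B=2,\qquad m=\lceil n^{2/(6+p)}\rceil,\qquad N=\lceil\exp(m^{p/2})\rceil,\qquad r=\min\{1/4,m\beta/8\}.$$
Then $\beta\asymp1/m$ and $\epsilon\asymp m^{-2}\asymp n^{-4/(6+p)}$.

It remains to check the entropy. For $\varepsilon<m^{-1/2}$ it is at most $\log(mN)\lesssim m^{p/2}\le\varepsilon^{-p}$. For $m^{-1/2}\le\varepsilon\le1$, group the regions into blocks of at most $\lfloor\varepsilon^2m\rfloor$ regions, using at most $3/\varepsilon^2$ blocks. Each region has covariate mass $1/(2m)$. So the brackets $[0,\,r\mathbf 1_{\text{block}}]$ have size at most $\varepsilon$, and they cover the class. Finally, $\log(3/\varepsilon^2)\lesssim\varepsilon^{-p}$. ∎

**Proof of Theorem 3.8.** For the upper bound, draw each sample from a uniformly random source $U$ and put $w_i=k\mathbf 1\{U=i\}$. Corollary 3.4 with $B=k$ and $\delta=1/8$ gives a remainder of order at most
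$$\min\big\{k^2\log M/n,\ \sqrt{k\log M/n}\big\}.$$

For the lower bound, use the on-demand part of Lemma A.5(i) with $B=m=k-1$, $N=\lfloor M/m\rfloor$ and $r=\min\{1/4,m\beta/8\}$. The calculation (7), which does not need $\tau\le1$, gives
$$\epsilon\asymp\min\big\{k^2\log M/n,\ \sqrt{k\log M/n},\ 1\big\}.$$
The regret exceeds this value with probability at least $1/4$. Solving both bounds for $n$ proves the theorem. ∎
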